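\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[numbers,sort]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\wim}{w^{\mathrm{im}}}
\newcommand{\uim}{u^{\mathrm{im}}}

\title{Accelerating Temporal Difference Learning\\ via Implicit Bootstrapping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Temporal difference (TD) learning is slow when the horizon is long or the features are poorly conditioned. Implicit TD updates were introduced to make large step sizes safe. We show that they also give a quadratic speedup, once the bootstrap target is made implicit as well. On a stored trajectory of $n$ transitions with condition number $\kappa$, our algorithm finds the TD fixed point to accuracy $\epsilon$ in $\cO\{(n+\sqrt{n\kappa})\log(n/\epsilon)\}$ updates, each with the expected cost of a few TD(0) updates. The best earlier bound has $n+\kappa$ in place of $n+\sqrt{n\kappa}$. TD learning therefore admits the accelerated rate of convex finite-sum minimization, although it is not a gradient method and no reversibility is assumed. The algorithm converges geometrically for every step size without projection, and attains the accelerated rate without knowledge of the environment. It allows convex regularization, and its last iterate is statistically efficient on Markovian data. In a model where the data are queried in batches, we prove that the square-root rate is optimal among all randomized algorithms. In the same model, acceleration is impossible from one-step TD directions alone, and impossible on off-policy data.
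\end{abstract}

\section{Introduction}

\noindent TD learning \citep{sutton} estimates a value function by moving each prediction toward a target built from the next prediction. With $d$ linear features, an update costs $\cO(d)$ operations and the on-policy iterates converge \citep{tvr}. Finite-time bounds are now available under weak conditions \citep{bhandari,srikant,li26,lee26}. The speed of learning is governed by a condition number $\kappa$, which can be as large as the effective horizon $1/(1-\gamma)$ times the condition number of the features.

When transitions are stored and replayed, the limit of TD learning is the least-squares TD (LSTD) solution \citep{bradtke,lazaric}. Several papers ask how many $\cO(d)$ updates are needed to reach it \citep{prashanth,du,mustafin}. To our knowledge the best bound is that of Mustafin, Olshevsky and Paschalidis \citep{mustafin}, which is of order $n+\kappa$ up to a logarithm. For convex finite sums, $n+\kappa$ was improved to the optimal $n+\sqrt{n\kappa}$ \citep{ssz,lanzhou,katyusha,woodworth}. No such improvement is known for TD learning, and there is evidence against one. The TD direction is a gradient for reversible chains \citep{ollivier}, but not in general. Accelerated value iteration needs reversibility or restrictions on the spectrum \citep{goyal,akian}. Methods that combine one-step TD directions need $\Omega\{1/(1-\gamma)\}$ iterations \citep{goyal,llp}.

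Implicit recursions suggest another route. Building on \citep{tamar,toulis}, Kim, Toulis and Laber \citep{ktl} evaluate the current prediction at the updated weights. They prove error bounds for projected iterates with any initial step size, and argue that large step sizes should speed up learning. However, their effective step size saturates at the inverse squared norm of the feature. This leaves open whether implicit updates can improve the complexity of policy evaluation.

\subsection{Contributions}

\noindent We show that they can. An implicit bootstrap target couples all time steps, but along a trajectory the resulting equation is triangular and cheap to solve. This lets us take a fully implicit step of size $\alpha$ at a cost that grows like $\sqrt\alpha$. Our results are as follows; see also Table~\ref{tab}.
\begin{itemize}
\item An implicit TD algorithm with expected cost $\cO(d)$ per update (Lemma~\ref{lem:cost}), which computes an implicit step of any size at square-root cost (Theorem~\ref{thm:step}).
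\item Geometric convergence for every step size, without projection (Theorem~\ref{thm:any}).
\item The rate $n+\sqrt{n\kappa}$, with step sizes that do not depend on $\kappa$ (Theorem~\ref{thm:main}). This is the main result. With $M$ batches the rate is $M+\sqrt{M\kappa}$, and optimal stopping is covered as well.
\item A mean-squared error (MSE) bound for Markovian data, valid for all sample sizes and step sizes, whose leading term is optimal and free of the step size (Theorem~\ref{thm:markov}).
\item Lower bounds showing that $\sqrt{M\kappa}$ is optimal, whereas one-step methods and off-policy evaluation both require order $\kappa$ (Theorem~\ref{thm:lower}).
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
\textbf{Paper} & Updates & TD & Any step size & No tuning\\ \hline
Du et al.\ \citep{du} & $n+\mathrm{poly}(\kappa)$ & \checkmark & $\times$ & $\times$\\ \hline
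Mustafin et al.\ \citep{mustafin} & $n+\kappa$ & \checkmark & $\times$ & $\times$\\ \hline
Convex finite sums \citep{lanzhou,katyusha} & $n+\sqrt{n\kappa}$ & $\times$ & $\times$ & $\times$\\ \hline
\textbf{This paper} & $n+\sqrt{n\kappa}$ & \checkmark & \checkmark & \checkmark\\ \hline
\end{tabular}
\caption{Number of $\cO(d)$ updates on $n$ stored samples, up to logarithms. ``TD'' is checked if the result covers TD fixed points of non-reversible chains. ``No tuning'' is checked if the parameters do not depend on $\kappa$. Our $\kappa$ is at most the condition number used in \citep{mustafin}.}
\label{tab}
\end{table}

Several ingredients come from earlier work. Bertsekas \citep{bertsekas} related $\lambda$-returns to the resolvent of the Bellman operator. Our outer loop is the proximal point method \citep{rockafellar}. Square-root rates for deterministic splitting of strongly monotone and cocoercive operators appear in \citep{giselsson}. The inner loop combines a predictor--corrector primal--dual step \citep{loris}, randomly skipped dual updates \citep{condat}, and variance reduction for variational inequalities \citep{alacaoglu}. Accelerated finite-sum methods do not apply directly, because the update from a single transition is not monotone and the dual operator does not separate over time. What is new is an update that handles this coupling at $\cO(d)$ cost, and the complexity theory that follows from it.

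Section~\ref{sec:back} sets up the problem and Section~\ref{sec:alg} derives the algorithm. Section~\ref{sec:theory} states the results and Section~\ref{sec:concl} concludes. The proofs are in the appendix.

\section{Background}\label{sec:back}

\subsection{Value function}

\noindent A fixed policy induces a Markov chain $(x_t)$ with rewards $r_t=r(x_t)$. Its value function is $V(x)=\E(\sum_{t\ge1}\gamma^{t-1}r_t\mid x_1=x)$. We approximate it by $\phi(x)^\top w$ with $w\in\R^d$, and write $\phi_t=\phi(x_t)$. In steady state, let
\[
\Gamma_\star=\E(\phi_1\phi_1^\top),\qquad A_\star=\E\{\phi_1(\phi_1-\gamma\phi_2)^\top\},\qquad b_\star=\E(r_1\phi_1).
\]
The target of TD(0) is $w_\star=A_\star^{-1}b_\star$.

\subsection{Temporal difference learning on stored data}

\noindent We store $n$ time steps, from one trajectory or from several episodes placed end to end. The discount $\gamma_t\in[0,1]$ is zero when $t$ ends an episode. As in pathwise LSTD \citep{lazaric}, we set $\gamma_n=0$. Except in Section~\ref{sec:markov}, the data are arbitrary and fixed.

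Give $\R^n$ the inner product $\langle u,v\rangle_n=n^{-1}\sum_tu_tv_t$. Define $\Phi w=(\phi_t^\top w)_{t\le n}$, its adjoint $\Phi^*u=n^{-1}\sum_tu_t\phi_t$, and $\Gamma=\Phi^*\Phi$. For a vector of values $v\in\R^n$, the Bellman targets and the TD errors are
\[
(\T v)_t=T_t(v_{t+1}),\qquad \delta(v)=\T v-v .
\]
Each $T_t:\R\to\R$ is $1$-Lipschitz, and is constant when $t$ ends an episode. Policy evaluation is the \emph{linear case} $T_t(y)=r_t+\gamma_ty$. Optimal stopping \citep{tvrstop} has $T_t(y)=r_t+\gamma_t\max(y,p_{t+1})$ for a payoff $p$.

Let $h$ be a closed proper convex function on $\R^d$, and put
\[
\F(w)=\partial h(w)-\Phi^*\delta(\Phi w).
\]
A \emph{TD fixed point} is a vector $\hat w$ with $0\in\F(\hat w)$. An $\ell_1$ penalty gives Lasso-TD \citep{kolter}, and an indicator function gives constrained TD. The central example is the linear case with $h=0$. There $\F(w)=Aw-b$ and $\hat w$ is the LSTD solution, with
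\[
A=\frac1n\sum_{t=1}^n\phi_t(\phi_t-\gamma_t\phi_{t+1})^\top,\qquad b=\frac1n\sum_{t=1}^nr_t\phi_t .
\]

Each time step is the successor of at most one other, so $\T$ is nonexpansive in $\|\cdot\|_n$; this observation is also used in \citep{lazaric}. Expanding $\|\delta(v)-\delta(v')+v-v'\|_n^2\le\|v-v'\|_n^2$ gives
\begin{equation}\label{eq:coco}
\langle\delta(v)-\delta(v'),v-v'\rangle_n\le-\tfrac12\|\delta(v)-\delta(v')\|_n^2 .
\end{equation}
Hence $\F$ is the sum of a subdifferential and a Lipschitz monotone map, and is maximal monotone.

We partition the time steps into batches $B_1,\dots,B_M$. Let $\Phi_jw$ be $\Phi w$ with the entries outside $B_j$ set to zero. Fix numbers $\ell_j\ge\lambda_{\max}(\Phi_j^*\Phi_j)$ with $\ell=\sum_j\ell_j>0$. For single transitions, $M=n$ and we may take $\ell_t=\|\phi_t\|^2/n$, so that $\ell$ is the mean squared feature norm. For full passes, $M=1$ and we may take $\ell=\lambda_{\max}(\Gamma)$.

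\subsection{Saturation of the step size}

\noindent The implicit TD(0) update of \citep{ktl} is
\[
w^+=w+\alpha(r_t+\gamma\phi_{t+1}^\top w-\phi_t^\top w^+)\phi_t .
\]
It equals a TD(0) update with step size $\alpha/(1+\alpha\|\phi_t\|^2)$, which is below $\|\phi_t\|^{-2}$ for all $\alpha$. Compare the \emph{fully implicit step} from a point $\bar w$, defined by
\begin{equation}\label{eq:full}
\bar w-\wim\in\alpha\F(\wim).
\end{equation}
By Minty's theorem, $\wim$ exists and is unique. In the central example, $\wim-\hat w=(I+\alpha A)^{-1}(\bar w-\hat w)$, so a large step removes most of the error. The difficulty is that \eqref{eq:full} then looks as hard as the original problem.

\section{Temporal difference learning with implicit bootstrapping}\label{sec:alg}

\noindent Take $h=0$ for the moment. Treating the TD errors as unknowns turns \eqref{eq:full} into the pair
\[
w=\bar w+\alpha\Phi^*u,\qquad u=\delta(\Phi w).
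\]
The algorithm stores one estimate $u_t$ for each transition. Given provisional weights $w'$, an explicit method would replace $u$ by $\delta(\Phi w')$. We replace it by $\delta(v)$, where the values $v$ already respond to the change in the TD errors:
\begin{equation}\label{eq:implicit}
v=\Phi w'+\theta^{-1}\{\delta(v)-u\}.
\end{equation}
Both the predictions and the bootstrap targets in $\delta(v)$ are now implicit. With $\lambda=1/(1+\theta)$, equation \eqref{eq:implicit} is equivalent to the backward recursion
\begin{equation}\label{eq:back}
v_t=(1-\lambda)\phi_t^\top w'+\lambda\{T_t(v_{t+1})-u_t\},\qquad t=n,\dots,1 .
\end{equation}
For $u=0$ this is the recursion behind the $\lambda$-return, which carries information over many time steps at once. Ordinarily that changes the fixed point. Here it does not, because $u=\delta(\Phi w')$ gives $v=\Phi w'$ for every $\lambda$.

The step size $\alpha$ determines all other parameters:
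\begin{equation}\label{eq:par}
\theta=\frac1{1+\sqrt{\alpha\ell/(2M)}},\qquad \beta=\frac{\theta}{2M}=\frac1{2M+\sqrt{2M\alpha\ell}},\qquad \lambda=\frac1{1+\theta}.
\end{equation}
Algorithm~\ref{alg} gives the procedure, where $\operatorname{prox}_{ch}(y)$ minimizes $ch(w)+\|w-y\|^2/2$. Each epoch approximates one fully implicit step.

\begin{algorithm}[ht]
\caption{TD learning with implicit bootstrapping}\label{alg}
\textbf{Input:} initial weights $w^{(0)}$ and step sizes $\alpha_1,\alpha_2,\dots$\\
Set $w=w^{(0)}$, $u=\delta(\Phi w)$ and $g=\Phi^*u$.\\
\textbf{For} epoch $k=1,2,\dots$: set $\alpha=\alpha_k$ and $\bar w=w$, compute \eqref{eq:par}, and repeat $\lceil6/\beta\rceil$ times:
\begin{enumerate}
\item Set $w'=\operatorname{prox}_{\alpha\beta h}\{(1-\beta)w+\beta(\bar w+\alpha g)\}$.
\item Let $v$ be the solution of \eqref{eq:back}. Only the entries used below are computed.
\item Draw a batch $j$ with probability $\ell_j/\ell$, and set
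\[
w=w'+(1-\theta)^2\ell_j^{-1}\,\Phi_j^*(v-\Phi w').
\]
\item With probability $1/M$, set $u=\delta(v)$ and $g=\Phi^*u$.
\end{enumerate}
At the end of the epoch, output $w^{(k)}=w$.
\end{algorithm}

For single transitions, step 3 is the normalized update
\[
w=w'+(1-\theta)^2\,\frac{v_t-\phi_t^\top w'}{\|\phi_t\|^2}\,\phi_t .
\]
The target $v_t$ depends on the entire rest of the episode. The next lemma shows that it is still cheap to evaluate.

\begin{lemma}\label{lem:cost}
In the linear case, $v_t=\psi_t^\top w'+c_t$, where
\[
\psi_t=(1-\lambda)\phi_t+\lambda\gamma_t\psi_{t+1},\qquad c_t=\lambda(r_t-u_t+\gamma_tc_{t+1}).
\]
Averaged over an epoch, an iteration costs one proximal step and $\cO(d\max_j|B_j|)$ expected operations. This is $\cO(d)$ for single transitions. The same cost bound holds for nonlinear $\T$ if every batch is a union of complete episodes.
\end{lemma}

\section{Theoretical analysis}\label{sec:theory}

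\noindent The rates for fixed data depend on the following quantity.

\begin{assumption}[Solvability]\label{as:solv}
There are a TD fixed point $\hat w$ and a constant $\sigma>0$ such that $\|f\|\ge\sigma\|w-\hat w\|$ for all $w$ and all $f\in\F(w)$. The condition number is $\kappa=\ell/\sigma$.
\end{assumption}

In the central example this says that $A$ is nonsingular, and we take $\sigma$ to be its smallest singular value. Undiscounted episodic problems are allowed. If every $T_t$ is $\gamma$-Lipschitz with $\gamma<1$ and $\Gamma$ is positive definite, then $\F$ is strongly monotone, and the assumption holds with $\sigma=(1-\gamma)\lambda_{\min}(\Gamma)$ for every $h$.

\subsection{Convergence for every step size}

\noindent The first result does not need Assumption~\ref{as:solv}.

\begin{theorem}[Cost of a fully implicit step]\label{thm:step}
Fix $\alpha>0$ and $\bar w$. Let $w_i$ be the weights after $i$ repetitions of steps 1--4, started from $w=\bar w$ and $u=\delta(\Phi\bar w)$. Then
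\[
\E\|w_i-\wim\|^2\le(1+2\alpha\ell)\exp\Big(-\frac{i}{2M+\sqrt{2M\alpha\ell}}\Big)\|\bar w-\wim\|^2 .
\]
\end{theorem}

\begin{theorem}[Geometric convergence without projection]\label{thm:any}
Under Assumption~\ref{as:solv}, for every constant step size $\alpha>0$ and every $k\ge0$,
\[
\E\|w^{(k)}-\hat w\|^2\le(1+\alpha\ell)\Big\{1-\frac15\Big(\frac{\alpha\sigma}{1+\alpha\sigma}\Big)^2\Big\}^k\|w^{(0)}-\hat w\|^2 .
\]
In particular, $w^{(k)}\to\hat w$ almost surely.
\end{theorem}

\begin{remark}
Every $\alpha\ge1/\sigma$ gives a factor of at most $19/20$ per epoch. A step size that is $C$ times too large lengthens an epoch by a factor of at most about $\sqrt C$. It does not change the limit.
\end{remark}

\subsection{Acceleration}

\noindent Since no step size is too large, we can let the step size increase until it exceeds the unknown value $1/\sigma$.

\begin{theorem}[Accelerated rate without tuning]\label{thm:main}
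Suppose Assumption~\ref{as:solv} holds and let $\epsilon\in(0,1/2]$. Start with $\alpha=M/\ell$, and double $\alpha$ after every $J=1+\lceil20\log\{(M+1)/\epsilon\}\rceil$ epochs. There is an absolute constant $C$ such that every epoch $k$ ending after at least
\[
C\big(M+\sqrt{M\kappa}\big)\log(M/\epsilon)
\]
iterations satisfies $\E\|w^{(k)}-\hat w\|^2\le\epsilon\|w^{(0)}-\hat w\|^2$. In particular, the LSTD solution on any trajectory with nonsingular $A$ is found to this accuracy in $\cO\{d(n+\sqrt{n\kappa})\log(n/\epsilon)\}$ expected operations.
\end{theorem}

\begin{remark}
For discounted problems with $\|\phi_t\|\le1$, the number of single-transition updates is at most of order
\[
n+\sqrt{\frac{n}{(1-\gamma)\lambda_{\min}(\Gamma)}},
\]
up to the logarithm. Both the horizon and the feature conditioning lie under the square root. The gain over $n+\kappa$ is a factor of order $\sqrt{\kappa/n}$ when $\kappa>n$. For $M=1$ the algorithm is deterministic, and it needs $\cO\{(1+\sqrt\kappa)\log(1/\epsilon)\}$ passes.
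\end{remark}

\begin{remark}
Acceleration persists for singular features. Let every $T_t$ be $\gamma$-Lipschitz with $\gamma<1$, and let $\hat w$ be any fixed point. By \eqref{eq:full},
\[
\alpha(1-\gamma)\|\Phi(\wim-\hat w)\|_n^2\le\langle\bar w-\wim,\wim-\hat w\rangle\le\tfrac14\|\bar w-\hat w\|^2 ,
\]
which also gives $\|\bar w-\wim\|\le\|\bar w-\hat w\|$. Take $\alpha=1/\{(1-\gamma)\epsilon\}$ in Theorem~\ref{thm:step}. Then $\E\|\Phi(w_i-\hat w)\|_n^2\le\epsilon\|\bar w-\hat w\|^2$ after order $M+\sqrt{M\ell/\{(1-\gamma)\epsilon\}}$ iterations, up to a logarithm.
\end{remark}

\subsection{Finite-time error analysis under Markovian data}\label{sec:markov}

\noindent We now return to estimating $w_\star$. The next assumption holds for finite irreducible aperiodic chains with full-rank features, which is the setting of \citep{ktl}.

\begin{assumption}[Markovian data]\label{as:markov}
The chain is stationary with kernel $P$, and $\gamma<1$, $|r|\le r_{\max}$, $\|\phi\|\le\phi_{\max}$. The matrix $\Gamma_\star$ is positive definite, and
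\[
\tau=1+\sum_{k\ge1}\sup_{x,x'}d_{\mathrm{TV}}\{P^k(x,\cdot),P^k(x',\cdot)\}<\infty .
\]
\end{assumption}

Write $\|w\|_\star^2=w^\top\Gamma_\star w$ for the mean squared value under the stationary law. Let $\lambda_A>0$ be the smallest eigenvalue of $(A_\star+A_\star^\top)/2$, and define
\[
\nu=\sup_x\phi(x)^\top\Gamma_\star^{-1}\phi(x),\qquad G=\phi_{\max}(r_{\max}+2\phi_{\max}\|w_\star\|),\qquad R_n^2=\E\|A_\star^{-1}(b-Aw_\star)\|_\star^2 .
\]

\begin{theorem}[MSE of the last iterate]\label{thm:markov}
Under Assumption~\ref{as:markov}, run Algorithm~\ref{alg} on $n$ consecutive time steps, in the linear case with $h=0$, single transitions and $\ell\le\phi_{\max}^2$. For all $n,k\ge1$, all constant $\alpha>0$ and all $\eta\in(0,1/2]$,
\begin{align*}
\big(\E\|w^{(k)}-w_\star\|_\star^2\big)^{1/2}\le{}&\frac{R_n}{1-\eta}+\phi_{\max}C_\alpha\exp\Big\{-\frac k{10}\Big(\frac{\alpha\lambda_A}{2+\alpha\lambda_A}\Big)^2\Big\}\\
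&+\sqrt2\,\phi_{\max}(C_\alpha+k\alpha G)\exp\Big\{-\frac{n\eta^2(1-\gamma)^2}{2048\,\nu^2\tau^2}\Big\},
\end{align*}
where $C_\alpha=(1+2\alpha\phi_{\max}^2)^{1/2}(\|w^{(0)}-w_\star\|+2G/\lambda_A)$. Moreover,
\[
nR_n^2\to\operatorname{tr}(\Gamma_\star A_\star^{-1}\Sigma A_\star^{-\top}),
\]
where $\Sigma$ is the long-run covariance of $(r_t+\gamma\phi_{t+1}^\top w_\star-\phi_t^\top w_\star)\phi_t$.
\end{theorem}

\begin{remark}
The matrix $A_\star^{-1}\Sigma A_\star^{-\top}$ is the efficient covariance for this estimation problem; see \citep{mou}. Take $\alpha=an$ for any $a>0$, together with $k=\lceil60\log n\rceil$ and $\eta=n^{-1/4}$. The last two terms are then $o(n^{-1/2})$, so the last iterate attains the optimal constant for every $a$. The total cost is $\cO(nd\log n)$ for fixed $a$. In comparison, the bounds of \citep{ktl} for arbitrary initial step sizes use a projection and decay like $n^{-s}$ with $s<1$, up to logarithms. Their algorithm has the advantage of not storing the trajectory.
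\end{remark}

\begin{remark}
The quantities $R_n$, $\nu$ and $\tau$ are unchanged by invertible linear maps of the features. With $\alpha$ of order $1/\lambda_A$, poor conditioning therefore affects the required sample size only through a logarithm, and the computation only through a square root.
\end{remark}

\subsection{Lower bounds}

\noindent Consider the linear case with $h=0$, and let every batch be a union of complete episodes. Let $A_j$ and $b_j$ be the contributions of batch $j$ to $A$ and $b$. An algorithm knows the batches, discounts and rewards. It may be randomized and adaptive, and its computation is unlimited. It sees the features only through queries.

\begin{definition}[Queries]
A \emph{batch query} $(j,w,u)$ returns $\Phi_jw$ and $\Phi_j^*u$. A \emph{one-step query} $(j,w,w')$ returns the TD(0) direction $b_j-A_jw$ and the vector $A_j^\top w'$.
\end{definition}

An iteration of Algorithm~\ref{alg} uses at most four batch queries in expectation. For off-policy data, the $t$-th terms of $A$ and $b$ are multiplied by known importance ratios $\rho_t$. The target is still $\hat w=A^{-1}b$, which is also the target of gradient TD methods such as TDC, and $\kappa=\ell\|A^{-1}\|$.

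\begin{theorem}[Limits of acceleration]\label{thm:lower}
Let $M,N\ge1$ and $\kappa\ge16M$. In each setting below there is a family of data sets with $M$ batches, $\Gamma=I$, $\ell_j=1$ and condition number $\kappa$, with the following property. If an algorithm makes at most $N$ queries in expectation on every member, then on some member its output satisfies
\[
\E\|w-\hat w\|^2\ge\tfrac1{64}\exp(-12N/\Lambda)\,\|\hat w\|^2>0 .
\]
\begin{enumerate}
\item[(a)] For on-policy data and batch queries, $\Lambda=\sqrt{M\kappa}$.
\item[(b)] For on-policy data and one-step queries, $\Lambda=\kappa$.
\item[(c)] For off-policy data and batch queries, $\Lambda=\kappa$. This holds even with $\rho_t\le4$ and $A+A^\top$ positive definite.
\end{enumerate}
\end{theorem}

\begin{remark}
By Theorems~\ref{thm:main} and \ref{thm:lower}(a), the batch query complexity of on-policy TD learning is $\Theta\{\sqrt{M\kappa}\log(1/\epsilon)\}$ for $\kappa\ge16M$ and $\epsilon\le\min(1/M,1/128)$. Since $\Gamma=I$, the difficulty comes entirely from the horizon. Part (b) shows that momentum or extrapolation applied to one-step batch directions cannot give this rate. It is a finite-sum version of known bounds \citep{llp,derezinski,shamir}. Part (c) shows that no implicit version of TDC can give it off-policy in this model.
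\end{remark}

\begin{remark}
As in other finite-sum query bounds \citep{woodworth}, the dimension grows with $N$, and here so does the batch size. For single transitions, $n$ queries reveal all the data. We do not claim a lower bound on running time.
\end{remark}

\section{Conclusion}\label{sec:concl}

\noindent Making the bootstrap target implicit turns large step sizes into a quadratic speedup for on-policy TD learning. The resulting algorithm converges for every step size and attains the optimal batch query complexity without tuning. The results are theoretical, and the constants have not been optimized. Two questions remain open. Our method stores the trajectory, and we do not know how much acceleration is possible with $\cO(d)$ memory. For nonlinear Bellman operators it works on whole episodes, and we do not know whether single transitions suffice.

\appendix

\section{Proofs of preliminary results}

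\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Substituting $v_{t+1}=\psi_{t+1}^\top w'+c_{t+1}$ into \eqref{eq:back} proves the formula by backward induction. The vectors $\psi_t$ cost $\cO(nd)$ operations once per epoch, and an epoch has at least $12M$ iterations. Within an epoch, $u$, $c$ and $g$ change only in step 4, which costs $\cO(nd)$ and occurs with probability $1/M$. Step 3 costs $\cO(d|B_j|)$. Since $n/M\le\max_j|B_j|$, the cost bound follows. If $B_j$ is a union of complete episodes, then \eqref{eq:back} can be run inside $B_j$ alone, for any $\T$.
\end{proof}

\begin{lemma}\label{lem:sample}
Let $D\in\R^n$, draw $j$ with probability $\ell_j/\ell$, and put $X=(\ell/\ell_j)\Phi_j^*D$. Then $\E X=\Phi^*D$ and $\E\|X\|^2\le\ell\|D\|_n^2$. Also, for all $w$ and $\tilde w$,
\begin{equation}\label{eq:lip}
\|\delta(\Phi w)-\delta(\Phi\tilde w)\|_n^2\le4\ell\|w-\tilde w\|^2 .
\end{equation}
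\end{lemma}

\begin{proof}
The mean follows from $\Phi=\sum_j\Phi_j$, where batches with $\ell_j=0$ have $\Phi_j=0$. Let $D_{B_j}$ be the restriction of $D$ to $B_j$. Then $\|\Phi_j^*D\|^2\le\ell_j\|D_{B_j}\|_n^2$, so $\E\|X\|^2\le\ell\sum_j\|D_{B_j}\|_n^2=\ell\|D\|_n^2$. Finally, $\delta$ is $2$-Lipschitz and $\|\Phi w\|_n^2=\sum_j\|\Phi_jw\|_n^2\le\ell\|w\|^2$.
\end{proof}

\section{Theoretical analysis for Algorithm~\ref{alg}}

\subsection{One iteration}

\begin{lemma}\label{lem:one}
Fix $\tilde w$ and $\tilde f\in\F(\tilde w)$. Put $\tilde u=\delta(\Phi\tilde w)$, $\zeta=\bar w-\tilde w-\alpha\tilde f$, and
\[
\mathcal E(w,u)=\|w-\tilde w\|^2+\frac\alpha2\|u-\tilde u\|_n^2 .
\]
If one iteration takes $(w,u)$ to $(w^+,u^+)$, then conditionally on $(w,u)$,
\[
\E\,\mathcal E(w^+,u^+)\le(1-\beta)\mathcal E(w,u)+\beta\|\zeta\|^2-\beta(1-\beta)\|w-\tilde w-\zeta\|^2 .
\]
\end{lemma}

\begin{proof}
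The vectors $w'$ and $v$ are determined by $(w,u)$. Write
\[
y=w'-\tilde w,\quad q=(1-\beta)(w-\tilde w)+\beta\zeta,\quad a=u-\tilde u,\quad a'=\delta(v)-\tilde u,\quad D=a'-a .
\]
By \eqref{eq:implicit} and \eqref{eq:par}, we have $D=\theta(v-\Phi w')$ and $(1-\theta)^2=\alpha\beta\ell\theta$.

\emph{The weights.} Write $\tilde f=\tilde s-\Phi^*\tilde u$ with $\tilde s\in\partial h(\tilde w)$. By step 1, there is $s'\in\partial h(w')$ such that
\[
y=q+\alpha\beta\{\Phi^*a-(s'-\tilde s)\}.
\]
Since $\langle s'-\tilde s,y\rangle\ge0$,
\[
\|y\|^2\le\|q\|^2+2\langle y-q,y\rangle\le\|q\|^2+2\alpha\beta\langle a,\Phi y\rangle_n .
\]
Step 3 is $w^+=w'+\alpha\beta X$, with $X$ as in Lemma~\ref{lem:sample}. Therefore
\begin{equation}\label{eq:primal}
\E\|w^+-\tilde w\|^2\le\|q\|^2+2\alpha\beta\langle a',\Phi y\rangle_n+\alpha^2\beta^2\ell\|D\|_n^2 .
\end{equation}

\emph{The stored TD errors.} The vector $u^+-\tilde u$ equals $a'$ with probability $1/M$, and equals $a$ otherwise. Since $\|a'\|_n^2-\|a\|_n^2=2\langle a',D\rangle_n-\|D\|_n^2$,
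\begin{equation}\label{eq:dual}
\frac\alpha2\E\|u^+-\tilde u\|_n^2=\frac\alpha2\|a\|_n^2+\frac\alpha M\langle a',D\rangle_n-\frac\alpha{2M}\|D\|_n^2 .
\end{equation}

\emph{The cross terms.} The implicit equation gives $\Phi y+D/\theta=v-\Phi\tilde w$. Also $\alpha/M=2\alpha\beta/\theta$. By \eqref{eq:coco}, the inner product terms in \eqref{eq:primal} and \eqref{eq:dual} sum to
\[
2\alpha\beta\langle\delta(v)-\delta(\Phi\tilde w),v-\Phi\tilde w\rangle_n\le-\alpha\beta\|a'\|_n^2\le-\frac{\alpha\beta}2\|a\|_n^2+\alpha\beta\|D\|_n^2 .
\]
Adding \eqref{eq:primal} and \eqref{eq:dual} thus gives
\[
\E\,\mathcal E(w^+,u^+)\le\|q\|^2+(1-\beta)\frac\alpha2\|a\|_n^2+\frac\alpha{2M}\{\theta+(1-\theta)^2-1\}\|D\|_n^2 .
\]
The last term is nonpositive because $0<\theta\le1$. To finish, use the identity
\[
\|q\|^2=(1-\beta)\|w-\tilde w\|^2+\beta\|\zeta\|^2-\beta(1-\beta)\|w-\tilde w-\zeta\|^2 .\qedhere
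\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:step}]
Apply Lemma~\ref{lem:one} with $\tilde w=\wim$ and $\tilde f=(\bar w-\wim)/\alpha$, so that $\zeta=0$. Each iteration multiplies $\E\,\mathcal E$ by at most $1-\beta\le e^{-\beta}$. By \eqref{eq:lip}, the initial value of $\mathcal E$ is at most $(1+2\alpha\ell)\|\bar w-\wim\|^2$.
\end{proof}

\subsection{One epoch}

\noindent Let $\hat u=\delta(\Phi\hat w)$, and define the potential
\[
\mathcal V_\alpha(w,u)=\|w-\hat w\|^2+\frac\alpha4\|u-\hat u\|_n^2 .
\]

\begin{lemma}\label{lem:epoch}
Under Assumption~\ref{as:solv}, let an epoch with step size $\alpha$ take $(w_0,u_0)$ to $(w_m,u_m)$, where $w_0=\bar w$ and $m=\lceil6/\beta\rceil$. Conditionally on $(w_0,u_0)$,
\begin{align}
\E\,\mathcal V_{2\alpha}(w_m,u_m)&\le\mathcal V_\alpha(w_0,u_0),\label{eq:double}\\
\E\,\mathcal V_{\alpha}(w_m,u_m)&\le\Big\{1-\frac15\Big(\frac{\alpha\sigma}{1+\alpha\sigma}\Big)^2\Big\}\mathcal V_\alpha(w_0,u_0).\label{eq:contract}
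\end{align}
\end{lemma}

\begin{proof}
Let $\uim=\delta(\Phi\wim)$ and $\varrho=(1-\beta)^m$. Put
\[
H=\|\bar w-\hat w\|^2,\quad W=\|\bar w-\wim\|^2,\quad Q_0=\frac\alpha2\|u_0-\hat u\|_n^2,\quad Q_1=\frac\alpha2\|\uim-\hat u\|_n^2 ,
\]
so that $\mathcal V_\alpha(w_0,u_0)=H+Q_0/2$.

First apply Lemma~\ref{lem:one} with $\tilde w=\hat w$ and $\tilde f=0$. Then $\mathcal E=\mathcal V_{2\alpha}$ and $\zeta=\bar w-\hat w$. Iterating the bound gives
\begin{equation}\label{eq:unroll}
\E\,\mathcal V_{2\alpha}(w_m,u_m)\le H+\varrho Q_0-\sum_{i=0}^{m-1}\beta(1-\beta)^{m-i}\,\E\|w_i-\bar w\|^2 .
\end{equation}
Since $\varrho\le e^{-6}<1/400$, this proves \eqref{eq:double}.

Next apply Lemma~\ref{lem:one} with $\tilde w=\wim$ and $\zeta=0$. The initial value of $\mathcal E$ is at most $\Delta=W+2Q_0+2Q_1$, so
\[
\E\|w_i-\wim\|^2+\frac\alpha2\E\|u_i-\uim\|_n^2\le(1-\beta)^i\Delta .
\]
The inequality $\|x+x'\|^2\ge\|x\|^2/2-\|x'\|^2$ now yields
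\[
\E\|w_i-\bar w\|^2\ge\frac W2-(1-\beta)^i\Delta,\qquad \frac\alpha2\E\|u_m-\hat u\|_n^2\ge\frac{Q_1}2-\varrho\Delta .
\]
We have $\mathcal V_\alpha=\mathcal V_{2\alpha}-(\alpha/4)\|u-\hat u\|_n^2$, and the weights in \eqref{eq:unroll} sum to $(1-\beta)(1-\varrho)$. Hence
\[
\E\,\mathcal V_\alpha(w_m,u_m)\le H+\varrho Q_0-\frac{(1-\beta)(1-\varrho)}2W-\frac{Q_1}4+\Big(m\beta+\frac12\Big)\varrho\Delta .
\]
Because $\beta\le1/2$ and $m\beta\ge6$, we have $(1-\beta)(1-\varrho)/2>0.24$ and $(m\beta+1/2)\varrho\le6.5e^{-6}<0.02$. It follows that
\[
\E\,\mathcal V_\alpha(w_m,u_m)\le H-W/5+Q_0/20 .
\]
Finally, Assumption~\ref{as:solv} and \eqref{eq:full} give $\|\wim-\hat w\|\le\sqrt W/(\alpha\sigma)$. The triangle inequality then gives $W\ge\{\alpha\sigma/(1+\alpha\sigma)\}^2H$, which proves \eqref{eq:contract}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
By \eqref{eq:lip}, the initial potential is at most $(1+\alpha\ell)\|w^{(0)}-\hat w\|^2$. Apply \eqref{eq:contract} $k$ times. The resulting bounds are summable in $k$, so $\sum_k\|w^{(k)}-\hat w\|^2$ is finite almost surely.
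\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Between epochs, evaluate the potential at the step size of the coming epoch. Its initial value is at most $(M+1)\|w^{(0)}-\hat w\|^2$. By \eqref{eq:double} and \eqref{eq:contract}, its expectation never increases.

Call the $J$ epochs with $\alpha=2^iM/\ell$ stage $i$. Let $i_\star$ be the least $i\ge0$ with $2^iM\ge\kappa$. In that stage $\alpha\sigma\ge1$, so its first $J-1$ epochs multiply the expected potential by at most $(19/20)^{J-1}\le\epsilon/(M+1)$. The claimed accuracy therefore holds from the end of stage $i_\star$ onward.

Stage $i$ has $J\lceil6M(2+2^{(i+1)/2})\rceil\le22JM2^{i/2}$ iterations. Since $2^{i_\star}\le\max(1,2\kappa/M)$, the sum over $i\le i_\star$ is $\cO\{J(M+\sqrt{M\kappa})\}$. The operation count follows from Lemma~\ref{lem:cost} with $M=n$.
\end{proof}

\subsection{Markovian data}

\noindent We use Pinelis's inequality \citep[Theorem 3.5]{pinelis}. If a martingale in a Hilbert space starts at zero and has increments bounded in norm by constants $c_i$, then its final value $Z$ satisfies $\mathbb P(\|Z\|\ge s)\le2\exp\{-s^2/(2\sum_ic_i^2)\}$.

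\begin{proof}[Proof of Theorem~\ref{thm:markov}]
Put $\xi=b-Aw_\star$, so that $\|\xi\|\le G$. Put $\varepsilon=\eta(1-\gamma)$, and define the event
\[
\mathcal G=\{\|\Gamma_\star^{-1/2}(A-A_\star)\Gamma_\star^{-1/2}\|\le\varepsilon\}.
\]

\emph{The probability of $\mathcal G$.} The matrices $Y_t=\Gamma_\star^{-1/2}\phi_t(\phi_t-\gamma\phi_{t+1})^\top\Gamma_\star^{-1/2}$ have Frobenius norm at most $2\nu$. Consider the Doob martingale of $Z=\sum_{t\le n}(Y_t-\E Y_t)$ along $x_1,\dots,x_{n+1}$. Changing $x_i$ changes $Y_{i-1}$ and the conditional mean of $Y_i$ by at most $4\nu$ each. For $l\ge1$, it changes the conditional mean of $Y_{i+l}$ by at most $4\nu\sup_{x,x'}d_{\mathrm{TV}}\{P^l(x,\cdot),P^l(x',\cdot)\}$. So there are at most $2n$ increments, each bounded by $8\nu\tau$.

Setting $\gamma_n=0$ changes the sum by at most $\nu$. Thus, if $n\varepsilon\ge2\nu$,
\begin{equation}\label{eq:bad}
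\mathbb P(\mathcal G^c)\le\mathbb P(\|Z\|_F\ge n\varepsilon/2)\le2\exp\{-n\varepsilon^2/(1024\nu^2\tau^2)\}.
\end{equation}
If $n\varepsilon<2\nu$, the right side exceeds one and still bounds $\mathbb P(\mathcal G^c)$.

\emph{The error on $\mathcal G$.} Stationarity and the Cauchy--Schwarz inequality give $w^\top A_\star w\ge(1-\gamma)\|w\|_\star^2$. Hence $\|\Gamma_\star^{1/2}A_\star^{-1}\Gamma_\star^{1/2}\|\le1/(1-\gamma)$. On $\mathcal G$ we also have $w^\top Aw\ge(1-\eta)w^\top A_\star w$, so that $\sigma\ge\lambda_A/2$ and $\|\hat w-w_\star\|\le2G/\lambda_A$. The identity
\[
\hat w-w_\star=A_\star^{-1}\xi-A_\star^{-1}(A-A_\star)(\hat w-w_\star)
\]
then gives $\|\hat w-w_\star\|_\star\le\|A_\star^{-1}\xi\|_\star/(1-\eta)$. This yields the first term of the bound. The second term bounds the contribution of $w^{(k)}-\hat w$. It follows from Theorem~\ref{thm:any}, applied conditionally on the data, and from $\|\cdot\|_\star\le\phi_{\max}\|\cdot\|$.

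\emph{The error on $\mathcal G^c$.} Condition on the data, and apply Lemma~\ref{lem:one} with $\tilde w=w_\star$ and $\tilde f=-\xi$. If an epoch starts with $\mathcal E=\mathcal E_0$, then $\|\zeta\|\le\sqrt{\mathcal E_0}+\alpha G$. The epoch therefore ends with $\E\,\mathcal E\le(\sqrt{\mathcal E_0}+\alpha G)^2$. By Minkowski's inequality and \eqref{eq:lip},
\[
\{\E(\|w^{(k)}-w_\star\|^2\mid\text{data})\}^{1/2}\le C_\alpha+k\alpha G .
\]
Together with \eqref{eq:bad}, this gives the third term. Minkowski's inequality combines the three terms.

\emph{The limit.} Up to one bounded boundary term, $n\xi$ is a partial sum of a centered stationary sequence. Its autocovariances are absolutely summable because $\tau<\infty$. Hence $n\E(\xi\xi^\top)\to\Sigma$.
\end{proof}

\section{Proofs of the lower bounds}

\noindent We hide a cyclic shift behind a random rotation. The idea of replacing adaptive queries by Gaussian vectors comes from \citep{chewi}. The use of independent blocks is standard for finite sums \citep{lanzhou,woodworth}.

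Fix integers $K\ge0$ and $p\ge3$, and put $s=8(2K+1)p$ and $d_0=ps$. Index the coordinates of $\R^p$ by $\mathbb Z/p\mathbb Z$, and let $|i|$ be the cyclic distance from $i$ to $0$. Let $Z$ be the shift $Ze_i=e_{i+1}$. It acts by left multiplication on $\R^{p\times s}$, which carries the Frobenius norm. Fix a unit vector $\iota\in\R^s$, and let $O:\R^{p\times s}\to\R^{d_0}$ be a uniformly random linear isometry. Set
\[
U=OZO^{-1},\qquad b_0=O(e_0\iota^\top).
\]

\begin{lemma}\label{lem:hide}
Suppose a randomized algorithm receives $b_0$, makes at most $K$ adaptive queries $(x,x')\mapsto(Ux,U^\top x')$, and outputs $x_{\mathrm{out}}$. For every $y\in\R^p$, with probability at least $3/4$,
\[
\|x_{\mathrm{out}}-O(y\iota^\top)\|^2\ge\frac12\sum_{|i|>K}y_i^2 .
\]
\end{lemma}

\begin{proof}
Fix the algorithm's random seed, and generate $O$ gradually. At each moment $O$ has been specified on a subspace $\mathcal Y$, initially the span of $e_0\iota^\top$. Given what has been specified, its restriction to $\mathcal Y^\perp$ is a uniformly random isometry onto $(O\mathcal Y)^\perp$.

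The algorithm submits at most $2K+1$ vectors, including its output. Assign to them independent standard Gaussian matrices $G_1,\dots,G_{2K+1}\in\R^{p\times s}$. Suppose the $l$-th vector lies outside $O\mathcal Y$. The preimage of its normalized component orthogonal to $O\mathcal Y$ is uniform on the unit sphere of $\mathcal Y^\perp$. Generate this preimage by projecting $G_l$ onto $\mathcal Y^\perp$ and normalizing. This adds $G_l$ to $\mathcal Y$. After treating both vectors of a query, add $ZO^{-1}x$ and $Z^\top O^{-1}x'$ to $\mathcal Y$, drawing their images from the conditional law. These images answer the query.

Let $\Pi$ be the orthogonal projection of $\R^s$ onto the orthogonal complement of all rows of all the $G_l$. After $k$ queries, every $Y\in\mathcal Y$ has the property that the rows of $Y\Pi$ with $|i|>k$ vanish. Indeed, this holds initially, each $G_l\Pi$ is zero, and $Z^{\pm1}$ moves rows by one position. Treating the output adds at most one more $G_l$. Multiplying by $\Pi$ therefore gives
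\[
\|O^{-1}x_{\mathrm{out}}-y\iota^\top\|_F^2\ge\|\Pi\iota\|^2\sum_{|i|>K}y_i^2 .
\]
By rotation invariance, $\E(1-\|\Pi\iota\|^2)=(2K+1)p/s=1/8$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $K=\lfloor2N/M\rfloor$, $\gamma_0=1-M/\kappa$ and $L=\lceil2\kappa/M\rceil$. The integer $p$ is chosen below. Let $d=Md_0$. The features of batch $j$ lie in the $j$-th block of $d_0$ coordinates, and are built from an independent copy of $(U,b_0)$. We describe one batch in each setting. Below, $n$ is the total number of time steps, and $\mathsf e_1,\dots,\mathsf e_{d_0}$ is the standard basis of the block.

\emph{Construction for (a).} Use $2d_0$ episodes of length $L$, labeled $(i,+)$ and $(i,-)$, with discount $\gamma=\gamma_0L/(L-1)<1$. Let $Q_\pm\mathsf e_i\in\R^n$ equal $\sqrt{n/L}\,(\pm1)^t$ at step $t$ of episode $(i,\pm)$, and zero elsewhere. The maps $Q_\pm$ are isometries with orthogonal ranges. With $(Sv)_t=\gamma_tv_{t+1}$, we have $Q_\pm^*SQ_\pm=\pm\gamma_0I$ and $Q_\pm^*SQ_\mp=0$. Take
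\[
\Phi_j=\tfrac12Q_+(I+U)+\tfrac12Q_-(I-U),
\]
with rewards $(Q_++Q_-)b_0$. On the block,
\[
\Phi_j^*\Phi_j=I,\qquad A_j=\Phi_j^*(I-S)\Phi_j=I-\tfrac{\gamma_0}2(U+U^\top),\qquad b_j=b_0 .
\]

\emph{Construction for (b).} Use $d_0$ episodes of length $L$ with the same discount. The feature at step $t$ of episode $i$ is $\sqrt{n/L}\,(U^\top)^{t-1}\mathsf e_i$. Summing over $i$ and $t$ gives $\Phi_j^*\Phi_j=I$ and $A_j=I-\gamma_0U$. Let the first reward of episode $i$ be $\sqrt{nL}\,\mathsf e_i^\top b_0$, and let the other rewards be zero. Then $b_j=b_0$.

\emph{Construction for (c).} The behavior policy is uniform on four actions, and the target policy always takes action $1$. Thus $\rho_t$ equals $4$ for action $1$ and $0$ otherwise. The discount is $\gamma_0$. For each $i\le d_0$, use sixteen episodes of length two, one for each pair of actions. With $c=\sqrt{n/32}$, the first feature is $c\,\mathsf e_i$. The second is $2cU^\top\mathsf e_i$ if the first action is $1$, and zero otherwise. Then
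\[
\Phi_j^*\Phi_j=\frac{16I+16I}{32}=I,\qquad A_j=\frac{16(I-2\gamma_0U)+16I}{32}=I-\gamma_0U .
\]
Let the first reward be $n\,\mathsf e_i^\top b_0/(16c)$ and the second be zero. Then $b_j=b_0$.

In all three settings $\Gamma=I$, $\ell=M$, $A+A^\top$ is positive definite, and $\sigma=1-\gamma_0$. The condition number is therefore $\kappa$. The known data of a batch depend only on $b_0$. A query of the permitted type can be answered by one query $(x,x')\mapsto(Ux,U^\top x')$.

\emph{Decay of the solution.} Each block of $\hat w$ equals $O(y\iota^\top)$ for a deterministic $y\ne0$. In (a), $y$ solves $\{I-\gamma_0(Z+Z^\top)/2\}y=e_0$. Put
\[
z=\sqrt{\frac{1-\gamma_0}{1+\gamma_0}},\qquad \omega=\frac{1-z}{1+z}.
\]
Then $\gamma_0(\omega+1/\omega)=2$, so $y_i$ is proportional to $\omega^i+\omega^{p-i}$ for $0\le i<p$. In (b) and (c), $y$ solves $(I-\gamma_0Z)y=e_0$, so $y_i$ is proportional to $\omega^i$ with $\omega=\gamma_0$.

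As $p\to\infty$, the ratio $\sum_{|i|>K}y_i^2/\|y\|^2$ tends to $2\omega^{2K+2}/(1+\omega^2)$ in (a), and to $\omega^{2K+2}$ in (b) and (c). Choose $p$ so that it is at least $\omega^{2K+2}/2$. In every setting $\omega\ge1-2M/\Lambda$ and $M/\Lambda\le1/4$. Hence $\omega\ge1/2$ and $\omega\ge e^{-3M/\Lambda}$.

\emph{Combining the blocks.} Let $N_j$ be the number of queries to batch $j$. By Markov's inequality,
\[
\sum_j\mathbb P(N_j>K)\le\frac N{K+1}\le\frac M2 .
\]
Fix $j$, treat the other batches as internal randomness, and stop the algorithm with output zero if it attempts a $(K+1)$-st query to batch $j$. Lemma~\ref{lem:hide} applies to the stopped algorithm. So, with probability at least $\mathbb P(N_j\le K)-1/4$, the original algorithm has squared error at least $\omega^{2K+2}\|y\|^2/4$ on block $j$. Summing over $j$ and using $\|\hat w\|^2=M\|y\|^2$ gives
\[
\E\|w-\hat w\|^2\ge\tfrac1{16}\,\omega^{2K+2}\|\hat w\|^2\ge\tfrac1{64}\,e^{-12N/\Lambda}\|\hat w\|^2 .
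\]
This expectation includes the random data set, and $\|\hat w\|$ is the same for all of them. Some data set therefore satisfies the bound.
\end{proof}

\end{document}
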